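# Minimax rates for scale functions: when the MAD is harder to estimate than the interquantile range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional median absolute deviation (MAD) and the conditional interquantile range (IQR) are two robust descriptions of heteroscedasticity. Hable and Christmann showed that support vector machines can estimate both. We determine how accurately any method can do so when all conditional quantile functions lie in a ball of the Besov space $B^\alpha_{p,\infty}$ on a $d$-dimensional cube and the densities are bounded from above and below. The minimax $L_1$ rate for the IQR is the usual $n^{-\alpha/(2\alpha+d)}$. Our main result is that, for $\alpha p\ne d$, the rate for the MAD is $n^{-\alpha/(\alpha+d+\max\{\alpha,d/p\})}$. The MAD is polynomially harder to estimate exactly when $\alpha p<d$. The gap remains if the median function is known and if the conditional densities have any fixed finite smoothness.

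## 1 Introduction

Consider an i.i.d. sample $D=((X_1,Y_1),\dots,(X_n,Y_n))$ from an unknown distribution $\mathrm P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$. Write $q_\tau(x)$ for the $\tau$-quantile of $Y$ given $X=x$. The median function $q_{1/2}$ describes the location of the conditional distribution. Its spread can be described by

(i) *the MAD function* $g^*_{\mathrm P}(x):=\operatorname{median}\big(|Y-q_{1/2}(x)|\,\big|\,X=x\big)$, or

(ii) *the IQR function* $q_{\tau_2}(x)-q_{\tau_1}(x)$ for fixed levels $\tau_1<\tau_2$.

Hable and Christmann [8] estimate (i) by a support vector machine (SVM) fitted to absolute residuals, and (ii) by a difference of two quantile SVMs. They prove that the MAD-type SVM is risk consistent up to a prescribed tolerance, without a rate. In comparing the two methods, they count it in favour of the MAD that it avoids upper and lower quantile functions, which may have jumps or lie outside the reproducing kernel Hilbert space (RKHS).

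Our goal is to find out how far their consistency theorem can be strengthened, and to make the comparison quantitative. To treat both targets alike, we impose one smoothness condition on all quantile functions.

As an illustration, let $\mathcal X$ be a cube of dimension $d\ge2$, and let the total variation of every $q_\tau$ be bounded by the same constant. The optimal $L_1$ rate for the IQR is then $n^{-1/(d+2)}$, whereas the optimal rate for the MAD turns out to be $n^{-1/(2d+1)}$. In high dimensions, the sample size needed for the MAD is almost the square of the one needed for the IQR.

The reason is that twice the MAD is an IQR whose levels move with $x$:
$$
g^*_{\mathrm P}(x)=\tfrac12\big(q_{\sigma^*+1/2}(x)-q_{\sigma^*}(x)\big),\quad\text{where }\sigma^*=\sigma^*(x)\text{ solves}\quad q_{\sigma}(x)-2q_{1/2}(x)+q_{\sigma+1/2}(x)=0. \tag{1}
$$
A smoothness condition in $L_p$ allows each $q_\tau$ to be rough on a small set. These sets can differ from level to level, and the moving level can visit all of them. There is also an opposite effect, because a perturbation confined to a narrow band of levels is easier to detect. The first effect dominates exactly below the Sobolev embedding threshold.

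Rates for a single quantile function are well understood. See [3] for local polynomials, [6] for SVMs, [12] for bounded variation, [10] for Besov classes, and [19] for minimax results in location-scale models. Residual-based estimators of the MAD function are studied in [20]. The bounds for distributional regression in [11] place the structural assumptions on $x\mapsto \mathrm P(Y\le y\mid x)$ instead of on the quantile functions. For the variance, slower rates caused by an unknown rough mean were found in [17, 13, 1]. Our lower bound has a different cause, since it holds with known location. We are not aware of an earlier minimax separation between the MAD and the IQR.

Section 2 states the results and Section 3 proves them. The upper bound rests on Theorem 3.4, which may be useful elsewhere: it estimates all interior quantile functions with a pointwise error bound that does not depend on the level.

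## 2 Main results

Throughout, $\mathcal X=[0,1)^d$ and $\mathcal Y=[-1,1]$. We fix $\alpha>0$, $p\in[1,\infty)$, $\beta\ge1$ and $B\ge2$, and put $k:=\lfloor\alpha\rfloor$. The seminorm of $B^\alpha_{p,\infty}$ is
$$
|f|_{\alpha,p}:=\sup_{z\ne0}|z|^{-\alpha}\|\Delta_z^{k+1}f\|_{L_p},
$$
where $\Delta_z f=f(\cdot+z)-f$ and the norm is taken over the points at which the difference is defined. By $q_0(x)$ and $q_1(x)$ we mean the endpoints of the conditional support.

**Assumption 2.1.** *The distribution $\mathrm P$ has the following properties.*

*(A1) The marginal $\mathrm P_{\mathcal X}$ has a Lebesgue density with values in $[1/B,B]$.*

*(A2) $B^{-1}(\tau-\sigma)\le q_\tau(x)-q_\sigma(x)\le B(\tau-\sigma)$ for all $x$ and all $0\le\sigma\le\tau\le1$.*

*(A3) $|q_\tau|_{\alpha,p}\le B$ for every $\tau\in[0,1]$.*

*(A4) For every $x$, the map $\tau\mapsto q_\tau(x)$ has a derivative of order $\lceil\beta\rceil-1$ which is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.*

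Condition (A2) says that the conditional density lies in $[1/B,B]$ on its support, which is an interval. It makes $g^*_{\mathrm P}$ and $\sigma^*$ unique. The basic case is $\beta=1$, where (A4) follows from (A2). Larger values of $\beta$ correspond to conditional densities of smoothness $\beta-1$ in $y$.

Let $\mathcal P$ be the set of distributions satisfying Assumption 2.1. Let $\mathcal P_0\subset\mathcal P$ consist of those with uniform $\mathrm P_{\mathcal X}$ and $q_{1/2}\equiv0$.

### 2.1 Estimation of the MAD function

Besides the $L_1$ error, we consider the risk used in [8] and its excess,
$$
\mathcal R_{\mathrm P}(g):=\tfrac12\,\mathbb E_{\mathrm P}\big|\,|Y-q_{1/2}(X)|-g(X)\big|,\qquad \mathcal E_{\mathrm P}(g):=\mathcal R_{\mathrm P}(g)-\mathcal R_{\mathrm P}(g^*_{\mathrm P}).
$$
Define
$$
r_n:=n^{-\alpha/(2\alpha+d+d_*)},\qquad d_*:=\frac1\beta\Big(\frac dp-\alpha\Big)_+ . \tag{2}
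$$
Our main result is the following lower bound.

**Theorem 2.2.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and every estimator $\hat g$ based on $D$,*
$$
\sup_{\mathrm P\in\mathcal P_0}\mathbb E\,\|\hat g-g^*_{\mathrm P}\|_{L_1(\mathrm P_{\mathcal X})}\ge c\,r_n
\qquad\text{and}\qquad
\sup_{\mathrm P\in\mathcal P_0}\mathbb E\,\mathcal E_{\mathrm P}(\hat g)\ge c\,r_n^2 .
$$

The next theorem shows that the rate $r_n$ is attained, even when the median and the input distribution are unknown.

**Theorem 2.3.** *Let $\alpha p\ne d$. There are estimators $\hat g_n$ and a constant $C$ such that*
$$
\sup_{\mathrm P\in\mathcal P}\mathbb E\,\|\hat g_n-g^*_{\mathrm P}\|_{L_1(\mathrm P_{\mathcal X})}\le C r_n
\qquad\text{and, if }p\ge2,\qquad
\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E_{\mathrm P}(\hat g_n)\le C r_n^2 .
$$
*If $\alpha p=d$, then for every $\xi>0$ the same holds with $n^\xi r_n$ in place of $r_n$.*

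**Remarks:** (i) Theorem 2.2 covers the MAD-type SVM for every choice of kernels, regularization parameters and smoothing of the loss, including data-dependent choices. Access to the true residuals does not help.

(ii) For integer $\alpha$, the proof of Theorem 2.2 also bounds the $L_p$ norms of the derivatives of order $\alpha$. Sobolev balls are contained in Besov balls, so both theorems hold for balls of $W^{\alpha}_p$ as well. For the same reason they hold, with $\alpha=p=1$, for total variation balls.

(iii) The estimator in Theorem 2.3 is not an SVM, and it uses the values of $\alpha,p,\beta,B$. On the boundary $\alpha p=d$ we determine only the exponent of the rate.

### 2.2 Estimation of the IQR function

Let $0<\tau_1<\dots<\tau_l<1$ and $(c_1,\dots,c_l)\ne0$ be fixed, and put $f^*_{\mathrm P}:=\sum_i c_iq_{\tau_i}$. This includes the IQR and the asymmetry functions of [8]. Such functions can be estimated at the classical rate. We claim no novelty for this fact, but prove it under our assumptions so that the comparison is complete.

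**Theorem 2.4.** *For all $\alpha$, $p$ and $\beta$,*
$$
\inf_{\hat f}\,\sup_{\mathrm P\in\mathcal P}\mathbb E\,\|\hat f-f^*_{\mathrm P}\|_{L_1(\mathrm P_{\mathcal X})}\asymp n^{-\alpha/(2\alpha+d)} .
$$

### 2.3 Comparison of the two problems

By Theorems 2.2 to 2.4, the MAD and the IQR have the same minimax exponent if and only if $\alpha p\ge d$. This criterion does not depend on $\beta$. Smoother conditional densities narrow the gap but never close it.

**Example 2.5** [Quantile functions with jumps.] Let $\alpha=p=\beta=1$ and $d\ge2$. Then $d_*=d-1$, which gives the rates stated in the introduction. In the plane, they are $n^{-1/4}$ for the IQR and $n^{-1/5}$ for the MAD. ◀

**Example 2.6** [Quantile functions in a Hilbert space.] Let $p=2$ and $\beta=1$. The Sobolev space $W_2^\alpha$ is an RKHS if and only if $\alpha>d/2$. In that case both problems have the rate $n^{-\alpha/(2\alpha+d)}$. For $\alpha<d/2$, the IQR keeps this rate, while the MAD has the rate $n^{-2\alpha/(2\alpha+3d)}$. ◀

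For a particular distribution, the MAD function may well be simpler than the quantile functions, as pointed out in [8]. In the worst case, however, rough quantile functions work against the MAD.

Equality of the rates for $\alpha p>d$ is not obvious either, because the MAD does not inherit the smoothness of the quantile functions.

**Example 2.7** [Affine quantile functions.] Let $d=\beta=1$ and $q_\tau(x)=\tau-\frac12+\nu\chi(\tau)x+u(\tau)$ with a small $\nu>0$. Here $\chi$ is smooth, equals 1 on $[0,\frac38]$ and vanishes on $[\frac12,1]$. The function $u$ has a small Lipschitz constant and vanishes on $[0,\frac12]$. Every $q_\tau$ is affine, and (1) gives
$$
2\sigma^*+u(\sigma^*+\tfrac12)=\tfrac12-\nu x,\qquad g^*_{\mathrm P}(x)=\tfrac12-\nu x-\sigma^*(x).
$$
Thus $g^*_{\mathrm P}$ has a kink whenever $\sigma^*(x)+\frac12$ passes a kink of $u$. ◀

## 3 Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the fixed parameters, and never on $n$ or $\mathrm P$. The norm $\|\cdot\|_{L_p}$ and the volume $|\cdot|$ refer to Lebesgue measure. For a random variable $Z$, put $\|Z\|_{(4)}:=(\mathbb EZ^4)^{1/4}$.

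For a dyadic number $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_h$ be the partition of $\mathcal X$ into cubes of side $h$. Let $A_hf(x)$ be the average of $f$ over the cube containing $x$. Let $\Pi_h$ be the $L_2$ projection onto the functions that are polynomials of degree at most $k$ on each cube. Equivalence of norms on polynomials and the Whitney–Brudnyi approximation theorem [2, 5] give
$$
|\Pi_hf|\le C A_h|f|,\qquad \|f-\Pi_hf\|_{L_p}\le Ch^\alpha|f|_{\alpha,p}. \tag{3}
$$

### 3.1 Quantile estimation with a common error bound for all levels

We write the conditional distribution function $F(y|x)$ as a telescoping sum over resolutions in $y$, and estimate each term with its own bandwidth in $x$. A term is in general not smooth along horizontal lines. It is, however, close to a polynomial along surfaces almost parallel to the nearby quantile functions, and the preceding terms supply such a surface.

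Three ingredients come from elsewhere. The telescoping is borrowed from multilevel Monte Carlo [7]. Adjusting the outputs by a pilot estimate before smoothing appears in [16]. We invert distribution functions by the rearrangement formula used in [4].

*Approximation errors.* Define
$$
R^h_\sigma:=q_\sigma-\Pi_hq_\sigma,\qquad M_h:=\sup_\sigma|R^h_\sigma|,\qquad e_h:=\Big(\int_0^1|R^h_\sigma|^p\,d\sigma\Big)^{1/p}.
$$
Then
$$
\|e_h\|_{L_p}\le Ch^\alpha,\qquad M_h^{p+1}\le CM_h^{p+1/\beta}\le Ce_h^p. \tag{4}
$$
The first bound follows from (3) and Fubini's theorem. For the second, (A4) and (3) show that $\sigma\mapsto R^h_\sigma(x)$ has $\beta$-Hölder norm at most $C$. Take an interval of length $cM_h(x)^{1/\beta}$ containing a maximizer of its modulus. On this interval, the function differs from its Taylor polynomial by a small multiple of $M_h(x)$. By equivalence of norms on polynomials, its $p$-th power mean there is at least $cM_h(x)$, which gives the claim.

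If $\alpha p>d$, we also have
$$
M_h\le Ch^{\alpha-d/p}\quad\text{almost everywhere.} \tag{5}
$$
Indeed, (3) gives $|\Pi_{h/2}q_\sigma-\Pi_hq_\sigma|=|\Pi_{h/2}R^h_\sigma|\le Ch^{\alpha-d/p}$. Sum this over $h,h/2,\dots$ for rational $\sigma$, and use continuity in $\sigma$.

*Smoothing in $y$.* Fix a smooth even function $K$ supported in $\{2\le|t|\le3\}$, with $\int K=1$ and $\int t^iK(t)\,dt=0$ for all integers $1\le i<\beta$. Put $G(t):=\int_t^\infty K$ and $\psi(t):=G(t)-G(t/2)$, and define
$$
F_w(y|x):=\mathbb E\big[G\big(\tfrac{Y-y}w\big)\,\big|\,X=x\big]=\int K(t)F(y+wt|x)\,dt .
$$
Since $G=\frac12$ on $[-2,2]$, we have $F_1(y|x)=\frac12$ for $y\in\mathcal Y$. The function $\psi$ is supported in $[-6,6]$. Hence there is a constant $C_0$ with
$$
(F_w-F_{2w})(y|x)=\mathbb E\big[\psi\big(\tfrac{Y-y}w\big)\,\big|\,X=x\big],\qquad \mathbb E\big[\big|\psi\big(\tfrac{Y-y}w\big)\big|\,\big|\,X=x\big]\le C_0w \tag{6}
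$$
for all $x\in\mathcal X$ and $y\in\mathbb R$.

Put $t_0:=1/(4B^2)$, $\mathcal T:=[t_0,1-t_0]$ and $\eta:=t_0/8$. For $\tau\in\mathcal T$, $y\in\mathcal Y$ and $w\le1$,
$$
|F(y|x)-\tau|\ge4\eta\,|y-q_\tau(x)|,\qquad |F_w(y|x)-F(y|x)|\le C_1w^\beta+\eta\,|y-q_\tau(x)|. \tag{7}
$$
The first bound holds because $|F(y|x)-\tau|\ge\min\{t_0,|y-q_\tau(x)|/B\}$ and $|y-q_\tau(x)|\le2$.

For the second, $F(\cdot|x)$ has bounded $\beta$-Hölder norm on its support by (A2) and (A4). If $|y-q_\tau(x)|+3w\le t_0/B$, Taylor's formula therefore gives the bound $Cw^\beta$. Otherwise we use the bound $Cw$, which follows from Lipschitz continuity. If $w$ is below a suitable constant, then $|y-q_\tau(x)|\ge t_0/(2B)$ and $Cw\le\eta|y-q_\tau(x)|$. If $w$ is above that constant, then $Cw\le C_1w^\beta$.

**Lemma 3.1.** *There is a constant $L_0\ge1$ with the following property. Let $m\in\mathbb N$, $L\ge L_0$ and $0<w\le1$, and let $h$ and $H=L^2h\le1$ be dyadic. Let $f$ be bounded and measurable, and put $\pi:=\Pi_Hf$. Suppose that $x$, $y$ and $\tau$ satisfy*
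$$
\text{(a) } A_H|f-q_\tau|(x)\le Lw,\qquad \text{(b) } A_hM_H(x)\le \frac wL\ \text{ and }\ M_h(x)\le w,\qquad \text{(c) } |y-q_\tau(x)|\le Lw .
$$
*Let $Q\in\mathcal D_h$ contain $x$, and define*
$$
S(z):=\mathbb E\Big[\psi\Big(\frac{Y-y-\pi(z)+\pi(x)}w\Big)\,\Big|\,X=z\Big],\qquad z\in Q .
$$
*Then there is a polynomial $U$ of degree at most $mk$ such that, on $Q$,*
$$
|U|\le Cw,\qquad |S-U|\le C\big(w^{-1/p}e_h+wL^{-m}\big).
$$
*Here $C$ may depend on $m$.*

**Proof:** On $Q$, consider the polynomial $V_\sigma(z):=\Pi_hq_\sigma(z)-y-\pi(z)+\pi(x)$. Then
$$
S(z)=\int_0^1\psi\Big(\frac{V_\sigma(z)+R^h_\sigma(z)}w\Big)\,d\sigma .
$$
Up to an additive constant, $V_\sigma$ equals $\Pi_hR^H_\sigma+\Pi_H(q_\sigma-f)$. By (3) and (b), the first summand is bounded by $Cw/L$ on $Q$.

Put $D_\sigma:=|q_\sigma(x)-y|$. By (A2) and (c), we have $|\sigma-\tau|\le B(D_\sigma+Lw)$. Together with (a), this bounds the second summand by $C(D_\sigma+Lw)$ on the cube of $\mathcal D_H$ containing $Q$. By Markov's inequality for polynomials, its oscillation on $Q$ is at most $CL^{-2}(D_\sigma+Lw)$. Hence there is a constant $L_0$ such that
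$$
\sup_{z\in Q}|V_\sigma(z)-V_\sigma(x)|\le\frac{L_0}{2L}\,(w+D_\sigma). \tag{8}
$$

Let $I:=\{\sigma:D_\sigma\le20w\}$, so that $|I|\le40Bw$. Define
$$
U(z):=\int_I\ \sum_{i=0}^{m-1}\frac1{i!}\,\psi^{(i)}\Big(\frac{V_\sigma(x)}w\Big)\Big(\frac{V_\sigma(z)-V_\sigma(x)}w\Big)^i d\sigma .
$$
By (8), $|U|\le Cw$ on $Q$.

Let $z\in Q$ satisfy $M_h(z)\le w$. Since $V_\sigma(x)=q_\sigma(x)-y-R^h_\sigma(x)$, we have for $\sigma\notin I$
$$
|V_\sigma(z)+R^h_\sigma(z)|\ge D_\sigma-2w-\tfrac12(w+D_\sigma)>6w .
$$
So only $\sigma\in I$ contributes to $S(z)$. The Lipschitz property of $\psi$, Taylor's formula and Hölder's inequality give
$$
|S(z)-U(z)|\le\frac Cw\int_I|R^h_\sigma(z)|\,d\sigma+CwL^{-m}\le C\big(w^{-1/p}e_h(z)+wL^{-m}\big).
$$
If instead $M_h(z)>w$, then (6) and (4) give $|S(z)-U(z)|\le Cw\le Cw^{-1/p}e_h(z)$. ∎

Given $N$ observations and $(m,w,h,\pi)$, we define an estimate $\hat T(y|x)$ as follows. On the cube $Q\in\mathcal D_h$ containing $x$, fit a polynomial of degree at most $mk$ by least squares to the responses
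$$
Z_i:=\psi\Big(\frac{Y_i-y-\pi(X_i)+\pi(x)}w\Big),\qquad X_i\in Q .
$$
Evaluate it at $x$ and clip the value to $[-C_0w,C_0w]$. If the fit is not unique, use the value 0. By (6), we always have
$$
|\hat T(y|x)-(F_w-F_{2w})(y|x)|\le2C_0w. \tag{9}
$$

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, and if $\mu:=Nh^d\ge1/w$,*
$$
\big\|\hat T(y|x)-(F_w-F_{2w})(y|x)\big\|_{(4)}\le C\Big(w^{-1/p}(e_h+A_he_h)(x)+wL^{-m}+\sqrt{w/\mu}\Big).
$$

**Proof:** The target equals $S(x)$. We repeatedly use the inequality $\mathbb E(\sum\zeta_i)^4\le3(\sum\mathbb E\zeta_i^2)^2+\sum\mathbb E\zeta_i^4$ for independent centred variables.

Let $b$ be the vector of an orthonormal basis of the polynomials of degree at most $mk$, with respect to the uniform distribution on $Q$. Put $\Gamma:=\mu^{-1}\sum_i1_Q(X_i)b(X_i)b(X_i)^\top$. The eigenvalues of $\mathbb E\Gamma$ are at least $1/B$, and $\mathbb E\|\Gamma-\mathbb E\Gamma\|^4\le C\mu^{-2}$. Hence the eigenvalues of $\Gamma$ are at least $1/(2B)$ outside an event of probability $C\mu^{-2}$. By (9), this event contributes at most $Cw\mu^{-1/2}$.

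Outside it, the unclipped estimate is $\sum W_iZ_i$. The weights depend only on the inputs and satisfy $|W_i|\le C1_Q(X_i)/\mu$ and $\sum W_iU(X_i)=U(x)$. Clipping does not increase the error, which is therefore at most
$$
\Big|\sum W_i\big(Z_i-S(X_i)\big)\Big|+\frac C\mu\sum1_Q(X_i)\,|S-U|(X_i)+|S-U|(x).
$$
We have $|Z_i|\le C$ and $\mathbb E[Z_i^2|X_i]\le Cw$. Conditioning on the inputs shows that the first term has fourth moment at most $C(\mu^2w^2+\mu w)/\mu^4\le C(w/\mu)^2$. Since $|S-U|\le Cw$, the second term has norm at most $CA_h|S-U|(x)+Cw\mu^{-1/2}$. Now apply Lemma 3.1. ∎

**Lemma 3.3.** *Let $t^*\in\mathbb R$, $u\ge0$ and $v>0$. Let $\mathcal W\subset\mathbb R$ be a measurable random set with $\Pr(t\in\mathcal W)\le v^4/|t-t^*|^4$ whenever $|t-t^*|>u$. Then*
$$
\mathbb E\big(|\mathcal W|-2u-\lambda v\big)_+\le6v/\lambda^3\qquad\text{for all }\lambda>0 .
$$

**Proof:** The part of $\mathcal W$ at distance more than $u+\lambda v/2$ from $t^*$ has expected measure at most $2\int_{\lambda v/2}^\infty v^4t^{-4}\,dt\le6v/\lambda^3$. ∎

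**Theorem 3.4.** *Let $\alpha p\ne d$. There are estimators $\hat q_\tau$, $\tau\in\mathcal T$, with the following property. For every $\mathrm P\in\mathcal P$ and every $n$, there is a nonrandom function $v:\mathcal X\to(0,\infty)$ with $\|v\|_{L_p}\le Cr_n$ and*
$$
\Pr\big(|\hat q_\tau(x)-q_\tau(x)|>t\big)\le\big(v(x)/t\big)^4\qquad\text{for all }\tau\in\mathcal T,\ x\in\mathcal X,\ t>0 .
$$
*If $\alpha p=d$, then for every $\xi>0$ the same holds with $n^\xi r_n$ in place of $r_n$.*

**Proof:** It suffices to consider large $n$. We define the estimator in Part 1, bound its error by induction in Parts 2 and 3, and sum the bounds in Part 4.

**Part 1:** For $J\in\mathbb N$, put $w_j:=2^{-j}$ and $\varepsilon:=w_J^\beta$, so that $\varepsilon/w_j\le2^{j-J}$. Let
$$
\kappa:=2+\frac{d+d_*}\alpha,\qquad \delta:=\frac{|d/(\alpha p)-1|}{4+2d/\alpha},\qquad
\varepsilon_j:=\begin{cases}\varepsilon\,(w_J/w_j)^\delta&\text{if }\alpha p\le d,\\ \varepsilon\,w_j^\delta&\text{if }\alpha p>d.\end{cases}
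$$
Note that $r_n=n^{-1/\kappa}$. For $1\le j\le J$, let $h_j$ be the largest dyadic number with $h_j^\alpha\le\varepsilon_jw_j^{1/p}$, and put
$$
N_j:=\big\lceil w_jh_j^{-d}\varepsilon_j^{-2}\big\rceil\le C\,w_j^{1-d/(\alpha p)}\,\varepsilon_j^{-2-d/\alpha}.
$$
If $\alpha p\ne d$, summing geometric series gives $\sum_j\varepsilon_j\le C\varepsilon$ and $\sum_jN_j\le C\varepsilon^{-\kappa}$. If $\alpha p=d$, both bounds acquire a factor $J$. Take the largest $J$ for which the bound on $\sum_jN_j$ is at most $n$. Then $\varepsilon\asymp r_n$, up to a logarithmic factor if $\alpha p=d$. Select disjoint blocks of $N_1,\dots,N_J$ observations.

Let $s\in(0,1/(4\alpha)]$ be a small constant, to be fixed in Part 4. Put $m:=\lceil2/s\rceil$ and $C_2:=2C_1/\eta$. Let $L_j$ be the smallest power of two that is at least $L_*(w_j/\varepsilon)^s$, and put $H_j:=L_j^2h_j$. We choose the constant $L_*\ge\max\{L_0,4C_2\}$ so large that
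$$
\eta_j:=2C_0\sum_{i=1}^jL_i^{-1}\le\frac{2C_0}{L_*(1-2^{-s})}\le\eta .
$$
We have $H_j\le C\varepsilon^{1/(2\alpha)}$, which is at most 1 for large $n$.

Fix $\tau\in\mathcal T$. Starting from $\hat F_0:=\frac12$, define recursively
$$
\hat q^{(j)}(x):=-1+\int_{-1}^1 1\{\hat F_j(y|x)<\tau\}\,dy,\qquad \hat F_j:=\hat F_{j-1}+\hat T_j .
$$
Here $\hat T_j$ is the estimate $\hat T$ computed from block $j$ with $w=w_j$, $h=h_j$ and $\pi=\Pi_{H_j}\hat q^{(j-1)}$. The final estimator is $\hat q_\tau:=\hat q^{(J)}$.

We shall construct nonrandom functions $v_j\ge\varepsilon$, not depending on $\tau$, such that
$$
\Big\|\big(|\hat F_j(y|x)-F_{w_j}(y|x)|-\eta_j|y-q_\tau(x)|\big)_+\Big\|_{(4)}\le v_j(x)\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y. \tag{10}
$$
For $j=0$, this holds with $v_0:=\varepsilon$.

**Part 2:** Suppose that (10) holds for $j$. Fix $x$, and let $\mathcal W$ be the set of $y\in\mathcal Y$ for which $1\{\hat F_j(y|x)<\tau\}\ne1\{y<q_\tau(x)\}$. Then $|\hat q^{(j)}(x)-q_\tau(x)|\le|\mathcal W|$.

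For $y\in\mathcal W$, we have $|\hat F_j(y|x)-F(y|x)|\ge|F(y|x)-\tau|$. By (7), the random variable in (10) is then at least $2\eta|y-q_\tau(x)|-C_1w_j^\beta$. This is at least $\eta|y-q_\tau(x)|$ if $|y-q_\tau(x)|\ge C_2w_j^\beta/2$. Markov's inequality and Lemma 3.3 yield
$$
\mathbb E\big(|\hat q^{(j)}(x)-q_\tau(x)|-C_2w_j^\beta-\lambda v_j(x)\big)_+\le Cv_j(x)/\lambda^3\qquad\text{for all }\lambda>0. \tag{11}
$$

**Part 3:** Suppose that (10) holds for $j-1$. We examine the conditions of Lemma 3.1 with $f=\hat q^{(j-1)}$ and the parameters of step $j$.

Put $\bar v:=A_{H_j}v_{j-1}(x)$. Averaging (11) over a cube and using Jensen's inequality gives
$$
\mathbb E\big(A_{H_j}|\hat q^{(j-1)}-q_\tau|(x)-C_2w_{j-1}^\beta-\lambda\bar v\big)_+\le C\bar v/\lambda^3 .
$$
Here $C_2w_{j-1}^\beta\le2C_2w_j\le L_jw_j/2$. With $\lambda=L_jw_j/(4\bar v)$, Markov's inequality shows that
$$
\Pr\big(\text{condition (a) fails}\big)\le C\Big(\frac{\bar v}{L_jw_j}\Big)^4. \tag{12}
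$$

Let $\mathcal B_j$ be the set of $x$ at which (b) fails. It is nonrandom and does not depend on $\tau$. Define
$$
u_j:=w_j^{-1/p}\big(e_{h_j}+A_{h_j}e_{h_j}\big)+w_jL_j^{-m}+\varepsilon_j+w_j1_{\mathcal B_j}.
$$

If (c) fails, then (9) bounds the error of $\hat T_j(y|x)$ by $(\eta_j-\eta_{j-1})|y-q_\tau(x)|$.

If (c) holds, we condition on the first $j-1$ blocks. We apply Lemma 3.2 when (a) and (b) hold, and (9) otherwise. The lemma is applicable because $N_jh_j^d\ge w_j/\varepsilon_j^2\ge1/w_j$. Together with (12), this gives
$$
\big\|\hat T_j(y|x)-(F_{w_j}-F_{w_{j-1}})(y|x)\big\|_{(4)}\le C\big(\bar v/L_j+u_j(x)\big).
$$
In both cases, (10) holds for $j$ with
$$
v_j:=v_{j-1}+C\big(L_j^{-1}A_{H_j}v_{j-1}+u_j\big). \tag{13}
$$
The constant in (13) does not depend on $j$.

**Part 4:** The operators $A_H$ are contractions on $L_p$, and $\sum_jL_j^{-1}\le C$. So (13) implies $\|v_J\|_{L_p}\le C(\varepsilon+\sum_j\|u_j\|_{L_p})$. By (4) and the bound $w_jL_j^{-m}\le\varepsilon^2/w_j$,
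$$
\|v_J\|_{L_p}\le C\Big(\varepsilon+\sum_j\varepsilon_j+\sum_jb_j\Big),\qquad b_j:=w_j|\mathcal B_j|^{1/p}.
$$
Markov's inequality and (4) give $|\mathcal B_j|\le C(L_j/w_j)^{p+1/\beta}H_j^{\alpha p}$. With $\omega:=s(2+2\alpha)$, it follows that
$$
b_j\le C\,(w_j/\varepsilon)^\omega\,\varepsilon_j\,w_j^{(1-1/\beta)/p}. \tag{14}
$$

*Case $\alpha p<d$.* Put $\delta':=\min\{\delta,1/p\}/\beta$. Since $\varepsilon/w_j=(w_J/w_j)^\beta w_j^{\beta-1}$, we have $\varepsilon_jw_j^{(1-1/\beta)/p}\le\varepsilon(\varepsilon/w_j)^{\delta'}$. Choose $s$ such that $\omega<\delta'$. Then $\sum_jb_j\le C\varepsilon$.

*Case $\alpha p>d$.* Put $\gamma:=(\alpha-d/p)/(8\alpha)$, and choose $s\le\gamma$ such that $\omega\le\gamma\delta$. By (5), both $M_{h_j}$ and $M_{H_j}$ are at most $C\varepsilon^{4\gamma}$ almost everywhere. If $w_j\ge\varepsilon^\gamma$, then $w_j/L_j\ge c\varepsilon^{2\gamma}$, so $b_j=0$ for large $n$. By (14), the remaining $b_j$ sum to at most $C\varepsilon^{1-\omega+\gamma\delta}\le C\varepsilon$.

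*Case $\alpha p=d$.* Here (14) gives $\|v_J\|_{L_p}\le CJ\varepsilon^{1-\omega}$. This is at most $Cn^\xi r_n$ if $s$ is small enough.

Finally, $w_J^\beta=\varepsilon\le v_J$. Hence (11) for $j=J$ and Markov's inequality prove the theorem with $v:=Cv_J$. ∎

### 3.2 Proof of Theorem 2.2

We need the level $\sigma^*(x)$ to be smooth, nearly constant on most of each small cube, and yet spread evenly over an interval. The following variant of the counterexamples to Sard's theorem by Whitney [18] and Kaufman [9] achieves this.

**Lemma 3.5.** *Let $\alpha<d$. There are a function $\varphi:\mathcal X\to[0,1]$ with $|\varphi|_{\alpha,p}<\infty$ and a Borel set $\mathcal C$ with $|\mathcal C|\ge\frac34$ such that the following holds. For every dyadic $h$, there is a bijection $Q\mapsto z_Q$ from $\mathcal D_h$ onto $\{0,h^d,2h^d,\dots,1-h^d\}$ with $|\varphi-z_Q|\le h^d$ on $\mathcal C\cap Q$.*

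**Proof:** Label the $2^d$ children of every dyadic cube by the digits $\iota(Q)\in\{0,\dots,2^d-1\}$. For $Q\in\mathcal D_{2^{-j}}$, choose a smooth function $\chi_Q$ with values in $[0,1]$ and support inside $Q$. We can arrange that it equals 1 on a concentric cube of volume $(1-1/(8j^2))|Q|$, and that its derivatives of order $i\le k+1$ are bounded by $C(j^22^j)^i$. Put
$$
\varphi:=\sum_{j\ge1}2^{-dj}\varphi_j,\qquad \varphi_j:=\sum_{Q\in\mathcal D_{2^{-j}}}\iota(Q)\chi_Q .
$$
Then
$$
|\Delta_z^{k+1}\varphi_j|\le C\min\{1,(|z|j^22^j)^{k+1}\}\le C(|z|j^22^j)^\alpha .
$$
Since $\alpha<d$, we obtain $|\varphi|_{\alpha,p}\le C\sum_jj^{2\alpha}2^{(\alpha-d)j}<\infty$.

Let $\mathcal C$ consist of the points which lie in one of the concentric cubes for every $j$. Its complement has volume at most $\sum_j1/(8j^2)<\frac14$. For $Q\in\mathcal D_{2^{-\ell}}$ with ancestors $Q_1\supset\dots\supset Q_\ell=Q$, put $z_Q:=\sum_{j\le\ell}\iota(Q_j)2^{-dj}$. This is the required bijection. On $\mathcal C\cap Q$, the first $\ell$ terms of $\varphi$ sum to $z_Q$, and the others sum to at most $2^{-d\ell}$. ∎

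We now apply Assouad's method; see [14, Chapter 2].

**Part 1:** We define the family of distributions. For a dyadic $h$, make the following choices.

- If $\alpha p<d$, take $\varphi$, $\mathcal C$ and $z_Q$ from Lemma 3.5, and put $w:=h^{\alpha/(\beta+1/p)}$. Then $w\ge h^d$.
- If $\alpha p\ge d$, put $\varphi:=0$, $\mathcal C:=\mathcal X$, $z_Q:=0$ and $w:=\frac18$.

In both cases put $\varepsilon:=h^\alpha w^{-1/p}$, and take the largest dyadic $h$ with $\varepsilon\le r_n$. For large $n$, we then have
$$
\varepsilon\ge cr_n,\qquad w\le\tfrac18,\qquad \varepsilon\le w^\beta,\qquad \frac{nh^d\varepsilon^2}w=n\,\varepsilon^{2+d/\alpha}\,w^{d/(\alpha p)-1}\le C. \tag{15}
$$
In the first case, the last bound follows from $w=\varepsilon^{1/\beta}$ and (2).

Choose the following smooth functions with values in $[0,1]$.

- The function $\chi$ equals 1 on $[0,\frac38]$ and vanishes on $[\frac12,1]$.
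- The function $\zeta$ equals 1 on $[-\frac12,\frac12]$ and is supported in $[-1,1]$.
- For $Q\in\mathcal D_h$, the function $b_Q$ is a rescaled copy of one fixed bump. It is supported inside $Q$ and equals 1 on three quarters of its volume.

Let $\nu\in(0,\frac1{16})$ be a small constant, and put $a:=\nu^2\varepsilon$ and $\tau_Q:=\frac34-\nu z_Q$. For $\theta\in\{0,1\}^{\mathcal D_h}$, define
$$
q^\theta_\tau(x):=\tau-\tfrac12+2\nu\chi(\tau)\varphi(x)+a\sum_{Q\in\mathcal D_h}\theta_Q\,\zeta\Big(\frac{\tau-\tau_Q}w\Big)b_Q(x). \tag{16}
$$
Let $\mathrm P_\theta$ have uniform inputs and these quantile functions.

**Part 2:** We check that $\mathrm P_\theta\in\mathcal P_0$. Since $a\le\nu^2w^\beta$, the last two terms of (16) have $\beta$-Hölder norm at most $C\nu$ as functions of $\tau$. For small $\nu$, this gives (A4) and $\partial_\tau q^\theta_\tau\in[\frac12,\frac32]$, hence (A2). The bands $[\tau_Q-w,\tau_Q+w]$ lie in $(\frac12,1)$. Thus $q^\theta_{1/2}=0$, $q^\theta_1=\frac12$ and $q^\theta_0\ge-\frac12$.

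For (A3), fix $\tau$ and let $f$ denote the last term of (16). Only cubes with $|\tau-\tau_Q|\le w$ contribute to $f$, and *their total volume is at most $3w/\nu$*. If $\alpha p<d$, this holds because the $\tau_Q$ are spaced $\nu h^d$ apart and $h^d\le w$. Otherwise it is trivial.

The function $\Delta_z^{k+1}f$ is supported in $k+2$ translates of the union of these cubes, and it is bounded by $Ca\min\{1,(|z|/h)^{k+1}\}$. Therefore
$$
|f|_{\alpha,p}\le Cah^{-\alpha}(w/\nu)^{1/p}=C\nu^{2-1/p}\le C\nu .
$$
The term involving $\varphi$ also has seminorm at most $C\nu$. So (A3) holds for small $\nu$.

**Part 3:** We compute the MAD function on the sets $S_Q:=\mathcal C\cap\{b_Q=1\}$, which satisfy $\sum_Q|S_Q|\ge\frac12$. For $x\in S_Q$, put
$$
\sigma:=\tfrac14-\nu\varphi(x)-\tfrac12a\theta_Q\in[0,\tfrac38].
$$
Then $|\sigma+\frac12-\tau_Q|\le\nu|\varphi(x)-z_Q|+a/2\le w/2$. Substituting into (16) gives
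$$
q^\theta_{\sigma+1/2}(x)=-q^\theta_\sigma(x)=\tfrac14-\nu\varphi(x)+\tfrac12a\theta_Q .
$$
By (1),
$$
g^*_{\mathrm P_\theta}(x)=\tfrac14-\nu\varphi(x)+\tfrac12a\theta_Q\qquad\text{for all }x\in S_Q. \tag{17}
$$

**Part 4:** Let $\theta$ and $\theta'$ differ only at $Q$, with $\theta_Q=0$ and $\theta'_Q=1$. The conditional distributions agree for $x\notin Q$. For $x\in Q$, put $u(\tau):=a\zeta((\tau-\tau_Q)/w)b_Q(x)$.

The two quantile functions agree outside $[\tau_Q-w,\tau_Q+w]$ and map this band onto the same interval. There, the first density is 1, and the second equals $1/(1+u'(\tau))$ at $y=q^{\theta'}_\tau(x)$. The squared Hellinger distance between the conditional distributions is thus
$$
\int\big(\sqrt{1+u'}-1\big)^2d\tau\le\int(u')^2\,d\tau\le Ca^2/w .
$$
By (15), the squared Hellinger distance between $\mathrm P_\theta^n$ and $\mathrm P_{\theta'}^n$ is at most $Cnh^da^2/w\le C\nu^4$. For small $\nu$, their total variation distance is therefore at most $\frac12$. With (17), this implies
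$$
\mathbb E_\theta\int_{S_Q}|\hat g-g^*_{\mathrm P_\theta}|+\mathbb E_{\theta'}\int_{S_Q}|\hat g-g^*_{\mathrm P_{\theta'}}|\ge\frac a4\,|S_Q| .
$$
Averaging over $\theta$ and summing over $Q$ gives
$$
\max_\theta\mathbb E_\theta\|\hat g-g^*_{\mathrm P_\theta}\|_{L_1}\ge a/16\ge cr_n ,
$$
which is the first assertion.

Under $\mathrm P_\theta$, the variable $|Y|$ takes values in $[0,\frac12]$ and has conditional density at least $\frac23$ there. Let $\tilde g$ be $\hat g$ clipped to this interval, which does not increase the risk. The conditional risk $t\mapsto\frac12\mathbb E[\,||Y|-t|\mid X=x]$ has derivative $\Pr(|Y|\le t\mid X=x)-\frac12$. Hence
$$
\mathcal E_{\mathrm P_\theta}(\hat g)\ge\tfrac13\|\tilde g-g^*_{\mathrm P_\theta}\|_{L_2}^2 .
$$
The second assertion follows from Jensen's inequality and the preceding bound applied to $\tilde g$. ∎

### 3.3 Proof of Theorem 2.3

Fix $x$, and put $a_\sigma:=q_\sigma(x)-2q_{1/2}(x)+q_{\sigma+1/2}(x)$. By (A2), this function increases in $\sigma$ with slope at least $2/B$. Its zero $\sigma^*$ satisfies $B^{-2}\le\sigma^*/(\frac12-\sigma^*)\le B^2$, and so $\sigma^*\in[t_0,\frac12-t_0]$.

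Compute the estimators of Theorem 3.4 from two disjoint subsamples of size $\lfloor n/2\rfloor$, and call them $\hat q$ and $\tilde q$. Let $\hat a_\sigma$ be $a_\sigma$ with $\hat q$ in place of $q$. Define
$$
\hat\sigma:=t_0+\int_{t_0}^{1/2-t_0}1\{\hat a_\sigma<0\}\,d\sigma,\qquad \hat g_n(x):=\tfrac12\big(\tilde q_{\hat\sigma+1/2}(x)-\tilde q_{\hat\sigma}(x)\big).
$$
If $1\{\hat a_\sigma<0\}\ne1\{\sigma<\sigma^*\}$, then $|\hat a_\sigma-a_\sigma|\ge2|\sigma-\sigma^*|/B$. By Theorem 3.4, this has probability at most $Cv(x)^4/|\sigma-\sigma^*|^4$. Lemma 3.3 and Markov's inequality give $\Pr(|\hat\sigma-\sigma^*|>t)\le C(v(x)/t)^4$. Hence $\mathbb E|\hat\sigma-\sigma^*|^2\le Cv(x)^2$.

The estimator $\tilde q$ is independent of $\hat\sigma$, and $v$ does not depend on the level. We may therefore apply Theorem 3.4 conditionally at the levels $\hat\sigma$ and $\hat\sigma+\frac12$. With (1) and (A2), this yields
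$$
\mathbb E|\hat g_n(x)-g^*_{\mathrm P}(x)|^2\le Cv(x)^2 .
$$
Taking square roots and integrating proves the $L_1$ bound. The absolute residual has conditional density at most $2B$, so $\mathcal E_{\mathrm P}(g)\le B\|g-g^*_{\mathrm P}\|^2_{L_2(\mathrm P_{\mathcal X})}$. For $p\ge2$, it follows that $\mathbb E\,\mathcal E_{\mathrm P}(\hat g_n)\le C\|v\|_{L_p}^2$. ∎

### 3.4 Proof of Theorem 2.4

For the lower bound, choose $i$ with $c_i\ne0$. Fix $w$ so small that $[\tau_i-w,\tau_i+w]$ lies in $(0,1)$ and contains no other $\tau_j$. Use (16) with $\varphi=0$, $\tau_Q=\tau_i$, $h\asymp n^{-1/(2\alpha+d)}$ and $a=\nu^2h^\alpha$. As in Part 2 of Section 3.2, these distributions belong to $\mathcal P$. On $\{b_Q=1\}$, the target equals a known constant plus $c_ia\theta_Q$. Part 4 of that section now gives the lower bound $ch^\alpha$.

For the upper bound, it suffices to estimate a single $q_\tau$. We use a piecewise polynomial fit, as in [3]. Take a dyadic $h\asymp n^{-1/(2\alpha+d)}$ and $Q\in\mathcal D_h$. Let $b$ be the vector of an orthonormal basis of the polynomials of degree at most $k$, with respect to the uniform distribution on $Q$. Put $\pi_0:=\Pi_hq_\tau$, so that $|\pi_0|\le C_3$ by (3). Among the polynomials of degree at most $k$ bounded by $C_3$ on $Q$, let $\hat\pi$ minimize the norm of
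$$
\Psi_n(\pi):=\frac1{nh^d}\sum_{i=1}^n1_Q(X_i)\big(1\{Y_i\le\pi(X_i)\}-\tau\big)b(X_i).
$$
Put $\Psi:=\mathbb E\Psi_n$ and $Z_Q:=\sup_\pi|\Psi_n(\pi)-\Psi(\pi)|$.

For a VC-subgraph class with envelope $\Phi$, the expected uniform deviation of empirical means is at most $C\|\Phi\|_{L_2(\mathrm P)}/\sqrt n$, where $C$ depends only on the VC index [15, Theorems 2.6.7 and 2.14.1]. Each coordinate of the summands ranges over such a class, with bounded index and envelope $C1_Q$. Hence $\mathbb EZ_Q\le C(nh^d)^{-1/2}$.

Let $\rho_Q$ be the average of $|q_\tau-\pi_0|$ over $Q$. By (A2), every admissible $\pi$ satisfies $F(\pi(x)|x)-\tau=\gamma(x)(\pi(x)-q_\tau(x))$ with $c\le\gamma\le B$. If $u$ is the coefficient vector of $\pi-\pi_0$, it follows that
$$
\langle\Psi(\pi),u\rangle\ge c|u|^2-C|u|\rho_Q,\qquad |\Psi(\pi_0)|\le C\rho_Q .
$$
Since $|\Psi(\hat\pi)|\le|\Psi(\pi_0)|+2Z_Q$, we obtain $\sup_Q|\hat\pi-\pi_0|\le C(Z_Q+\rho_Q)$. Summing over the cubes and using (3) gives
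$$
\mathbb E\|\hat\pi-q_\tau\|_{L_1(\mathrm P_{\mathcal X})}\le C\big((nh^d)^{-1/2}+h^\alpha\big)\le Cn^{-\alpha/(2\alpha+d)}.\qquad\blacksquare
$$

## References

[1] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[2] Yu. A. Brudnyi. A multidimensional analog of a theorem of Whitney. *Math. USSR-Sbornik*, 11:157–170, 1970.

[3] P. Chaudhuri. Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.*, 39:246–269, 1991.

[4] V. Chernozhukov, I. Fernández-Val, and A. Galichon. Quantile and probability curves without crossing. *Econometrica*, 78:1093–1125, 2010.

[5] R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 305:397–414, 1988.

[6] M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.*, 7:1–42, 2013.

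[7] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56:607–617, 2008.

[8] R. Hable and A. Christmann. Estimation of scale functions to model heteroscedasticity by support vector machines. arXiv:1111.1830, 2011. Journal version, under a modified title: *J. Nonparametr. Stat.*, 26:219–239, 2014.

[9] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 14:593–594, 1979.

[10] T. Luo, F. Wu, and W. Wu. ConquerNet: Convolution-smoothed quantile ReLU neural networks with minimax guarantees. arXiv:2605.06265, 2026.

[11] C. M. Madrid Padilla, O. H. Madrid Padilla, and S. Chatterjee. Risk bounds for distributional regression. arXiv:2505.09075, 2025.

[12] O. H. Madrid Padilla and S. Chatterjee. Quantile regression by dyadic CART. arXiv:2110.08665, 2021.

[13] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. arXiv:1902.10822, 2019.

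[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] N. Veraverbeke, I. Gijbels, and M. Omelka. Preadjusted non-parametric estimation of a conditional distribution function. *J. R. Stat. Soc. Ser. B*, 76:399–438, 2014.

[17] L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36:646–664, 2008.

[18] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

[19] B. Zhao and Y. Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.

[20] Z. Zhao, Y. Wei, and D. K. J. Lin. Asymptotics of nonparametric L-1 regression models with dependent data. arXiv:1407.1225, 2014.
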